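\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\En}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tolaw}{\stackrel{\mathcal L}{\longrightarrow}}

\begin{document}

\title{On the Best Possible Efficiency for the Latent Drift in\\ Stochastically Stable State Space SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the latent drift parameter can be estimated in the stochastically stable state space stochastic differential equations (SDEs) of Maitra and Bhattacharya, when the observational diffusion coefficient does not involve the latent state. Suppose that the latent process contributes energy at most $(C+o(1))\log T$ to the observations on $[0,T]$. We prove that, at almost every parameter value, $\sqrt T$-consistency requires $C>1$, and every limit law of a standardized estimator is the convolution of $N(0,1)$ with a law of Fisher information at most $C-1$. The efficiency relative to direct observation of the latent process is therefore at most $1-1/C$. For every $C>1$ we construct a model with feedback that attains this bound.

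When the latent state $x$ enters the observational drift at order $x^2$, it follows that latent decay at rate $t^{-1/4}$ rules out full efficiency almost everywhere. For each slower power we give a time-homogeneous model in which full efficiency is attained. At the critical power we give an explicit model that passes from having no consistent estimator to having a $\sqrt T$-consistent one as $C$ crosses an interval that begins at $1$ and can be made arbitrarily short.
\end{abstract}

\section{Introduction}

A state space model in continuous time consists of one SDE for a latent process $X$ and another for an observed process $Y$, whose drift involves $X$. Long-time inference for such models is usually studied when $X$ is ergodic; see Ekren and Nadtochiy (2024) and Gaudlitz and G\"okalp (2026) for recent examples. Maitra and Bhattacharya (2015), henceforth MB, considered a latent process that dies out. They assume stochastic stability, namely that almost surely
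\begin{equation}
|X(t)|\le \xi\lambda(t)\quad\text{for all }t\ge0,
\label{eq:stable}
\end{equation}
where $\xi$ is a finite random variable and $\lambda(t)\to0$. They also allow feedback, in that the drift of $Y$ may depend on $Y$.

The two drifts in MB carry multipliers $\phi_Y$ and $\phi_X$, both functions of a parameter $\theta$. Their normal limits for the maximum likelihood estimator and the posterior assume that the first two derivatives of $\phi_X$ vanish at the true $\theta$, and their information matrix involves $\phi_Y$ alone. These limits therefore leave open how precisely a free $\phi_X$ can be estimated. If $X$ were visible on $[0,T]$, the optimal asymptotic variance would be $1/(KT)$, where $K$ is the constant $K_X$ of MB. Our aim is to determine how much of this precision can be recovered from $Y$.

We assume that the diffusion coefficient of $Y$ is free of $X$, since otherwise the quadratic variation of $Y$ may reveal $X$. The answer is then governed by the energy $\En_T$ of the signal that $X$ leaves in $Y$. Suppose that $\En_T\sim C\log T$. Our main theorem states that, for almost every $\phi_X$, a limit law of $\sqrt{KT}(\hat\phi_T-\phi_X)$ must have the form
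\[
N(0,1)*M\qquad\text{with}\qquad J(M)\le C-1,
\]
where $J$ is the Fisher information for location. The efficiency is thus at most $1-1/C$, and a model with feedback attains this value.

The reason can be described informally. Energy $\En_T$ carries at most $\En_T/2$ nats of information, and locating $\phi_X$ to within $T^{-1/2}$ uses $\frac12\log T$ of them. An estimator that is accurate at all times must also follow the fluctuations of the hidden score, which are renewed each time $T$ doubles. Following them with an error of law $M$ costs a further $\frac12J(M)\log T$.

If the standardized drift of $Y$ is continuous in $x$, the conditions of MB make the signal of order $X(t)^2$. For $\lambda(t)=(1+t)^{-\gamma}$ we then obtain the following picture, in which the negative statements concern parameter sets of positive Lebesgue measure.
\begin{center}
\begin{tabular}{lll}
\hline
Decay & In every model & In some time-homogeneous model\\
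\hline
$\gamma>1/4$ & no consistent estimator & \\
$\gamma=1/4$ & no fully efficient estimator & a $\sqrt T$-consistent estimator\\
$\gamma<1/4$ & & a fully efficient estimator\\
\hline
\end{tabular}
\end{center}

Several ingredients are classical. The first row is a case of absolute continuity for signals of finite energy (Kadota and Shepp, 1970). The factorization $N(0,1)*M$, without any constraint on $M$, is the convolution theorem of H\'ajek (1970) in Le Cam's almost everywhere form; see van der Vaart (1998, Section 8.6). The information bound $\En_T/2$ is that of Kadota, Zakai and Ziv (1971), and its use to limit rates of estimation is reviewed by Merhav (2012).

The closest earlier work concerns causal transmission of a Gaussian source: the feedback scheme of Schalkwijk and Kailath (1966), its continuous time theory in Liptser and Shiryaev (2001, Chapter 16), and the sequential rate distortion theory of Tatikonda, Sahai and Mitter (2004). Mayer-Wolf and Zakai (1984) relate the flow of information in a filter to the Fisher information of the conditional law. For a Gaussian prior, mean square error and a bound on the mean power at each instant, the constant $1-1/C$ can be computed from this theory. Our theorem is frequentist, allows nonlinear latent equations, and constrains the whole limit law. It assumes nothing about moments of the estimator and restricts only the cumulative energy.

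In the statistical literature, Barnes and \"Ozg\"ur (2021) bound Fisher information by mutual information for a fixed sample. For a Gaussian location model their inequality bounds the efficiency by twice the mutual information, which gives no restriction once that information exceeds half a nat. Fellouris (2012) constructs efficient drift estimators from one-bit messages sent at a low rate. We know of no earlier result that bounds $J(M)$ in the convolution theorem, or that excludes full efficiency for the drift of a stable latent process while allowing the rate $\sqrt T$.

Section \ref{sec:model} introduces the model, Section \ref{sec:overview} states the results, and Section \ref{sec:conditions} lists the assumptions. In Section \ref{sec:likelihood} we derive an information inequality, which yields the convolution theorem in Section \ref{sec:convolution}. The model attaining the bound is built in Section \ref{sec:attain}, and the time-homogeneous models are analysed in Section \ref{sec:homogeneous}. Section \ref{sec:summary} concludes. Three technical lemmas are proved in the supplement.

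\section{The state space SDE and its signal energy}
\label{sec:model}

\subsection{The model}

Writing $\phi$ for $\phi_X$, we consider
\begin{align}
dY(t)&=\phi_Yb_Y(Y(t),X(t),t)\,dt+\sigma_Y(Y(t),t)\,dW_Y(t),\label{eq:Y}\\
dX(t)&=\phi\, b_X(X(t),t)\,dt+\sigma_X(X(t),t)\,dW_X(t).\label{eq:X}
\end{align}
The Wiener processes are independent and the initial values are non-random. We write $b_Y=\sigma_Yh$ and $b_X=\sigma_X\beta$. The parameter $\phi$ ranges over an interval $\Theta$, and $P_\phi$ denotes the law of the system. In the lower bounds $\phi_Y$ is known, which can only help the statistician.

An estimator is a family $\hat\phi_T$, $T\ge1$, of measurable functions of $\{Y(t):t\le T\}$. Limits and tightness refer to $T\to\infty$ through the real numbers. ``Almost every $\phi$'' refers to Lebesgue measure.

\subsection{Energy and Fisher information}

Define the signal and its energy by
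\[
s(t)=\phi_Y\{h(Y(t),X(t),t)-h(Y(t),0,t)\},\qquad \En_T=\int_0^Ts(t)^2dt,
\]
and put
\[
\Gamma=\limsup_{T\to\infty}\frac{\En_T}{\log T},\qquad C(\phi)=E_\phi\Gamma\in[0,\infty].
\]
For a probability measure $M$ on $\mathbb R$, let
\begin{equation}
J(M)=\sup_{f\in C_c^\infty(\mathbb R)}\int(2f'-f^2)\,dM .
\label{eq:J}
\end{equation}
This is the usual Fisher information for location (Huber, 1981, Chapter 4), but we shall use only \eqref{eq:J}. Taking for $f$ a linear function, smoothly cut off far from the origin, shows that
\begin{equation}
J(M)>0\qquad\text{and}\qquad J(M)\ge1/\Var(M).
\label{eq:CR}
\end{equation}

\section{An overview of the main results}
\label{sec:overview}

The assumptions are stated in Section \ref{sec:conditions}. Briefly, (R1) consists of the usual Lipschitz, growth and boundedness conditions. Condition (R2) says that the latent path accumulates Fisher information at rate $K$. Condition (R3) combines \eqref{eq:stable} with a signal of order $X(t)^2$.

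\subsection{Lower bounds}

We begin with the classical capacity bound, in the form that we need.

\begin{proposition}
\label{prop:rate}
Assume (R1) and let $a>0$. If $T^a(\hat\phi_T-\phi)$ is tight under $P_\phi$ for every $\phi$ in a Borel set $A\subseteq\Theta$, then $P_\phi(\Gamma\ge2a)=1$ for almost every $\phi\in A$.
\end{proposition}

Our main result describes what happens at the rate $\sqrt T$.

\begin{theorem}
\label{thm:conv}
Assume (R1) and (R2). Let $Z_T=\sqrt{KT}(\hat\phi_T-\phi)$, and let $A\subseteq\Theta$ be a Borel set.
\begin{enumerate}
\item[(a)] If $Z_T$ is tight under $P_\phi$ for every $\phi\in A$, then $C(\phi)>1$ for almost every $\phi\in A$.
\item[(b)] If $Z_T\tolaw\mu_\phi$ under $P_\phi$ for every $\phi\in A$, then for almost every $\phi\in A$ there is a probability measure $M_\phi$ such that
\[
\mu_\phi=N(0,1)*M_\phi,\qquad J(M_\phi)\le C(\phi)-1 .
\]
For such $\phi$, if $C(\phi)<\infty$, then $\Var(\mu_\phi)\ge C(\phi)/(C(\phi)-1)$.
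\item[(c)] If $Z_T\tolaw N(0,1)$ under $P_\phi$ for every $\phi\in A$, then $P_\phi(\Gamma=\infty)=1$ for almost every $\phi\in A$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of the proof]
We compare $P_\phi$ with a measure under which $X$ and $Y$ are independent. The estimator is used to predict the hidden score along a geometric sequence of times, read backwards. These predictions yield an exponential martingale under independence, and the energy limits its growth under $P_\phi$. The growth rate is the functional in \eqref{eq:J}. The full proof is in Section \ref{sec:convolution}.
\end{proof}

\begin{corollary}
\label{cor:decay}
Assume (R1)--(R3).
\begin{enumerate}
\item[(a)] If $\int_0^\infty\lambda(t)^4dt<\infty$, the laws of $\{Y(t):t\ge0\}$ under $P_\phi$, $\phi\in\Theta$, are mutually equivalent. No estimator is then consistent at two distinct points.
\item[(b)] If $\lambda(t)=o(t^{-1/4})$, no estimator attains a rate $T^a$, $a>0$, on a set of positive measure.
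\item[(c)] If $\lambda(t)=O(t^{-1/4})$, no estimator satisfies $Z_T\tolaw N(0,1)$ on a set of positive measure.
\end{enumerate}
\end{corollary}

\begin{remark}
In case (a), the log-likelihood ratio of two values of $\phi_X$ is bounded in probability along any sequence of observation windows. In such models there is thus no room for the terms in $\phi_X$ that appear in the divergence rate of MB. We use none of the results of MB below.
\end{remark}

\subsection{Sharpness of the constants}

All our examples satisfy (R1)--(R3) with $K=1$, as well as the structural conditions (H1)--(H8) of MB.

\begin{theorem}
\label{thm:attain}
Let $\phi_Y=1$ and $\Theta=(0,\infty)$. For every $C>0$ with $C\ne1$, there are such a model, with feedback and with $X(t)\sim(\log t)^{-1/4}$, and an estimator with the following properties. For every $\phi\in\Theta$ we have $\En_T/\log T\to C$ almost surely, and
\begin{align*}
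\sqrt T(\hat\phi_T-\phi)&\tolaw N\Big(0,\frac C{C-1}\Big)&&\text{if }C>1,\\
T^{C/2}(\hat\phi_T-\phi)&\tolaw N(0,1)&&\text{if }C<1.
\end{align*}
\end{theorem}

Thus the variance bound of Theorem \ref{thm:conv}(b) is attained for every $C>1$, and the bound of Proposition \ref{prop:rate} is attained for every $a<1/2$.

\subsection{Sharpness of the decay exponent}

The next two theorems concern time-homogeneous models without feedback. In both, $\Theta$ is a compact interval in $(0,\infty)$ and $\phi_Y>0$, and the estimators do not use the value of $\phi_Y$. Put $k(x)=\min(x^2,1)$. For constants $q,r,\kappa>0$, consider
\begin{equation}
\begin{aligned}
dY(t)&=\phi_Y\big\{1+k(X(t))\cos(\kappa|X(t)|^{-r})\big\}dt+dW_Y(t),&Y(0)&=0,\\
dX(t)&=-\frac{X(t)|X(t)|^q}{q+|X(t)|^q}\,\{\phi\,dt+dW_X(t)\},&X(0)&=1.
\end{aligned}
\label{eq:hom}
\end{equation}
We shall see that $X(t)\sim(\phi t)^{-1/q}$ almost surely.

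\begin{theorem}
\label{thm:critical}
In \eqref{eq:hom} take $q=4$, $r=2$ and any $\kappa>0$. Then $\En_T/\log T\to C(\phi)=\phi_Y^2/(2\phi)$ almost surely, and distinct values of $\phi$ give mutually singular laws of $Y$. Moreover:
\begin{enumerate}
\item[(a)] No estimator is consistent on a subset of $\{\phi\in\Theta:C(\phi)<1\}$ of positive measure.
\item[(b)] There is an estimator for which $\sqrt T(\hat\phi_T-\phi)$ is tight at every $\phi\in\Theta$ such that $C(\phi)>\exp\{\kappa^2/(4\phi)\}$.
\end{enumerate}
\end{theorem}

Since $\kappa$ can be arbitrarily small, the threshold $1$ in Theorem \ref{thm:conv}(a) is sharp even among time-homogeneous models without feedback.

\begin{theorem}
\label{thm:efficient}
Let $0<\gamma<1/4$. In \eqref{eq:hom} take $q=1/\gamma$, $r=2(1+\gamma)/(5\gamma)$ and $\kappa=1$. Then there is an estimator such that $\sqrt T(\hat\phi_T-\phi)\tolaw N(0,1)$ for every $\phi\in\Theta$.
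\end{theorem}

\section{Regularity conditions}
\label{sec:conditions}

\subsection{Our assumptions}

\begin{itemize}
\item[(R1)] The coefficient $\sigma_Y$ does not depend on $x$. The functions $b_X(\cdot,t)$, $\sigma_X(\cdot,t)$, $b_Y(\cdot,0,t)$ and $\sigma_Y(\cdot,t)$ are locally Lipschitz and of linear growth, with constants locally uniform in $t$. All coefficients are measurable, and $h(y,x,t)$ and $\beta(x,t)$ are bounded when $(x,t)$ ranges over a bounded set.
\item[(R2)] There is $K>0$ such that, for every $\phi\in\Theta$,
\[
\frac1T\int_0^T\big(|\beta(X(t),t)|-\sqrt K\big)^2dt\to0\quad\text{in }P_\phi\text{-probability}.
\]
\item[(R3)] There is a constant $\alpha$ with $|h(y,x,t)-h(y,0,t)|\le\alpha x^2$. For a bounded function $\lambda(t)\to0$, the bound \eqref{eq:stable} holds $P_\phi$-almost surely for every $\phi\in\Theta$.
\end{itemize}

\subsection{Relation to the assumptions of MB}

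Conditions (H1), (H2), (H5) and (H6) of MB are Lipschitz and growth conditions, and (H4) says that $b_X$ and $\sigma_X$ vanish at $x=0$. Condition (H8) asks for a smooth Lyapunov function $V(x,t)\ge(|x|/\lambda(t))^p$, for some $p>0$, whose image under the space-time generator is bounded above by an integrable function of $t$. It implies \eqref{eq:stable}. We read it with $\phi$ included in the generator, for each $\phi\in\Theta$. On letting $T\to\infty$ in them, (H3) and (H7) amount to
\begin{equation}
|h^2-K_Y|\le c\,x^2,\qquad|\beta^2-K|\le c\,x^2,
\label{eq:H37}
\end{equation}
for positive constants $K_Y$, $K$ and $c$.

Hence (H1)--(H8) imply (R1)--(R3) whenever $\sigma_Y$ is free of $x$ and $h$ is continuous in $x$. Indeed, (R2) follows from \eqref{eq:H37} and $X(t)\to0$. For small $|x|$, continuity prevents $h$ from changing sign, so \eqref{eq:H37} gives the bound in (R3). For other $x$ that bound is immediate. The remaining conditions of MB concern their observation windows, likelihood approximations and parametrization, and play no role here.

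From now on $c$ denotes a positive constant whose value may change.

\section{The likelihood and an information inequality}
\label{sec:likelihood}

Let $Q_\phi$ be the measure under which $X$ solves \eqref{eq:X}, while $Y$ solves \eqref{eq:Y} with $X(t)$ replaced by $0$ and $W_Y$ replaced by a Wiener process $W^0$ independent of $W_X$. By (R1), both equations have unique strong solutions for every real $\phi$. Under $Q_\phi$, the process $Y$ is independent of $W_X$, and its law does not depend on $\phi$.

Given $W_X$, the signal is bounded on bounded time intervals. By Girsanov's theorem, \eqref{eq:Y}--\eqref{eq:X} has a weak solution, unique in law, whose density with respect to $Q_\phi$ up to time $T$ is
\begin{equation}
L_T=\exp\Big(\int_0^Ts\,dW^0-\frac{\En_T}2\Big)=\exp\Big(\int_0^Ts\,dW_Y+\frac{\En_T}2\Big).
\label{eq:L}
\end{equation}
Here $dW_Y=dW^0-s\,dt$.

It suffices to prove our statements for bounded sets $A$ of positive measure. For such a set, let $P_A$ be the joint law of $\phi$ and the paths when $\phi$ is uniform on $A$. Tightness and convergence in probability under every $P_\phi$, $\phi\in A$, carry over to $P_A$ by dominated convergence.

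\begin{lemma}
\label{lem:info}
Let $G_T\ge0$ be a function of $\phi$ and of the paths of $W_X$ and $Y$ up to time $T$, with $\sup_T\int_AE_{Q_\phi}G_T\,d\phi<\infty$. Then for every $\epsilon>0$, under $P_A$,
\[
\log G_T\le\frac{1+\epsilon}2\,\En_T+O_P(1).
\]
\end{lemma}

\begin{proof}
The means $E_A(G_T/L_T)$ are bounded, so $P_A(\log G_T>\log L_T+x)\le ce^{-x}$. The process $\exp(\epsilon\int_0^Ts\,dW_Y-\epsilon^2\En_T/2)$ is a supermartingale, so
\[
P_A\Big(\int_0^Ts\,dW_Y>\frac\epsilon2\En_T+x\Big)\le e^{-\epsilon x}.
\]
Combine these bounds with \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $G_T=(T^a/\log T)\,\mathbb I\{T^a|\hat\phi_T-\phi|\le\log T\}$. For each path of $Y$ its integral over $\phi$ is at most $2$. Since the $Q_\phi$-law of $Y$ is free of $\phi$, Lemma \ref{lem:info} applies. The indicator equals one with probability tending to one, so
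\[
2a\le(1+\epsilon)\En_T/\log T+o_P(1).
\]
Passing to an almost surely convergent subsequence and letting $\epsilon\to0$ gives $P_A(\Gamma\ge2a)=1$.
\end{proof}

\section{The convolution theorem}
\label{sec:convolution}

In the first three subsections $Z_T$ is tight under $P_A$. With the convention $\operatorname{sgn}0=1$, put
\[
B(t)=\int_0^t\operatorname{sgn}\beta(X(u),u)\,dW_X(u),\qquad U_T=\frac{B(T)}{\sqrt T},\qquad R_T=Z_T-U_T .
\]
Under $P_A$, the process $B$ is a Wiener process for the filtration generated by $\phi$ and all the paths. Under $Q_\phi$ it is a Wiener process independent of $Y$.

\subsection{Asymptotic independence}

The first step is the standard characteristic function proof of the convolution theorem, usually attributed to Bickel. Averaging over $A$ replaces regularity of the estimator.

\begin{lemma}
\label{lem:indep}
Let $(U,Z)$ be a limit in law of $(U_T,Z_T)$ under $P_A$ along a sequence $T\to\infty$. Then $Z-U$ is independent of $U$ and has characteristic function $e^{u^2/2}Ee^{iuZ}$.
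\end{lemma}

\begin{proof}
For real $a$, let
\[
\Lambda_T=\exp\Big(\frac a{\sqrt{KT}}\int_0^T\beta\,dW_X-\frac{a^2}{2KT}\int_0^T\beta^2dt\Big).
\]
Since $\beta$ is locally bounded and \eqref{eq:X} does not explode for any parameter value, $\Lambda_T$ has mean one. As a density, it changes the parameter from $\phi$ to $\phi+a/\sqrt{KT}$. The measure of the symmetric difference of $A$ and $A+a/\sqrt{KT}$ tends to zero, so
\[
E_A(\Lambda_Te^{iuZ_T})=e^{iua}E_Ae^{iuZ_T}+o(1).
\]
By (R2), $\Lambda_T-\exp(aU_T-a^2/2)\to0$ in probability. Both terms are positive with mean one, and the second is uniformly integrable, so the convergence holds in $L^1$. Therefore
\[
Ee^{iuZ+aU}=e^{iua+a^2/2}Ee^{iuZ}.
\]
Both sides are entire functions of $a$. Setting $a=i(v-u)$ gives
\[
Ee^{iu(Z-U)+ivU}=e^{-v^2/2}\,e^{u^2/2}Ee^{iuZ}.\qedhere
\]
\end{proof}

\subsection{A martingale in reversed time}

Fix $\delta>0$ and $f\in C_c^\infty(\mathbb R)$. Put $t_j=e^{j\delta}$, $\rho=e^{-\delta/2}$ and $\eta=1-\rho^2$, and write $U_j,Z_j,R_j$ for the values at time $t_j$. Under both $P_A$ and $Q_\phi$, the sequence $(U_j)$ is a stationary Gaussian autoregression with coefficient $\rho$, and is therefore reversible. Hence
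\[
N_j=(U_j-\rho U_{j+1})/\sqrt\eta
\]
is standard normal and independent of $(U_{j+1},U_{j+2},\dots)$. Define
\[
a_j=\sqrt\eta\,f(Z_j-\rho U_{j+1})=\sqrt\eta\,f(R_j+\sqrt\eta N_j),\qquad
S_n=\sum_{j=0}^{n-1}\Big(a_jN_j-\frac{a_j^2}2\Big).
\]

Under $Q_\phi$, condition on $Y$. The $Z_j$ become constants, and the law of $(U_j)$ is unchanged. Both $a_j$ and all terms of $S_n$ with index above $j$ are then functions of $(U_{j+1},U_{j+2},\dots)$. Integrating out $N_0,N_1,\dots,N_{n-1}$ in this order gives
\[
E_{Q_\phi}(e^{S_n}\mid Y)=1 .
\]
For $T=t_n$, let
\[
G_T=e^{S_n}\,\frac{\sqrt{KT}}{\log T}\,\mathbb I\{|Z_T|\le\log T\}.
\]
As in the proof of Proposition \ref{prop:rate}, we have $\int_AE_{Q_\phi}G_T\,d\phi\le2$. We apply Lemma \ref{lem:info} and divide by $n=\delta^{-1}\log T$. Under $P_A$ this gives
\begin{equation}
\frac{S_n}n\le\frac\delta2\Big\{(1+\epsilon)\frac{\En_{t_n}}{\log t_n}-1\Big\}+o_P(1).
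\label{eq:key}
\end{equation}

Suppose now that $C_A=E_A\Gamma$ is finite. Then $\En_{t_n}/\log t_n$ may be replaced by $\Gamma$ in \eqref{eq:key}. Since $f$ is bounded, $S_n/n$ is bounded in $L^2$. The positive part of $S_n/n-\frac\delta2\{(1+\epsilon)\Gamma-1\}$ is thus uniformly integrable and tends to zero in probability. Taking means and letting $\epsilon\to0$, we obtain
\begin{equation}
\limsup_n E_AS_n/n\le\delta(C_A-1)/2 .
\label{eq:mean}
\end{equation}

To evaluate the left side, write $U_{j+1}=\rho U_j+\sqrt\eta N_j^+$. The standard normal variable $N_j^+$ is a multiple of $B(t_{j+1})-B(t_j)$, so it is independent of $(U_j,R_j)$ under $P_A$. This is the step that uses the dependence of $\hat\phi_{t_j}$ on the past alone. We have $N_j=\sqrt\eta\,U_j-\rho N_j^+$. By Lemma \ref{lem:indep}, every limit point $(R,N)$ of $(R_j,N_j)$ therefore has independent components. For such a pair, Gaussian integration by parts gives
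\[
E\{Nf(R+\sqrt\eta N)\}=\sqrt\eta\,Ef'(R+\sqrt\eta N).
\]
By tightness and uniform integrability, it follows that
\[
E_A\Big(a_jN_j-\frac{a_j^2}2\Big)=\frac\eta2\int(2f'-f^2)\,d\{M_j*N(0,\eta)\}+o(1),
\]
where $M_j$ is the law of $R_j$ under $P_A$. Insert this in \eqref{eq:mean} and take the supremum over $f$. We conclude that every weak limit point $M$ of $n^{-1}\sum_{j<n}M_j$ satisfies
\begin{equation}
J(M*N(0,\eta))\le\frac\delta\eta\,(C_A-1).
\label{eq:Jbound}
\end{equation}

\subsection{Proof of Theorem \ref{thm:conv}}

(a) If the claim fails, we may shrink $A$ so that $C(\phi)\le1$ on $A$. A limit point $M$ exists by tightness. Then \eqref{eq:Jbound} gives $J(M*N(0,\eta))\le0$, contrary to \eqref{eq:CR}.

(b) Let $\chi_\phi$ be the characteristic function of $\mu_\phi$, which is measurable in $\phi$. By Lemma \ref{lem:indep}, $R_T$ converges in law under $P_A$ to a measure $M_A$, whose characteristic function is the average over $A$ of $e^{u^2/2}\chi_\phi(u)$. The same holds for every subset of $A$ of positive measure. Positive definiteness of a continuous function is a countable family of linear inequalities. Hence $e^{u^2/2}\chi_\phi(u)$ is positive definite for almost every $\phi$, and by Bochner's theorem it is the characteristic function of a law $M_\phi$. Thus $\mu_\phi=N(0,1)*M_\phi$, and $M_A$ is the average of the $M_\phi$.

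Apply \eqref{eq:Jbound} with $M=M_A$ and let $\delta\to0$, so that $\eta\to0$ and $\delta/\eta\to1$. For every $f\in C_c^\infty(\mathbb R)$ we get
\[
\int_A\int(2f'-f^2)\,dM_\phi\,d\phi\le\int_A\{C(\phi)-1\}\,d\phi .
\]
This too holds for all subsets of $A$, so the integrands are ordered almost everywhere. Letting $f$ run through a countable set that is dense in the $C^1$ norm gives $J(M_\phi)\le C(\phi)-1$ almost everywhere. The variance bound follows from \eqref{eq:CR}.

(c) Here $M_A$ is the point mass at zero, so $R_j\to0$ in probability. The $N_j$ are independent, so the law of large numbers gives
\[
\frac{S_n}n\to\frac\eta2\int(2f'-f^2)\,dN(0,\eta)\quad\text{in probability}.
\]
By \eqref{eq:CR}, the supremum of this limit over $f$ is at least $1/2$. Using \eqref{eq:key} along almost surely convergent subsequences, we find that $\Gamma\ge1+1/\delta$ almost surely under $P_A$. Since $\delta$ is arbitrary, $\Gamma=\infty$. \qed

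\subsection{Proof of Corollary \ref{cor:decay}}

By (R3), $\En_T\le\alpha^2\phi_Y^2\int_0^TX(t)^4dt\le\alpha^2\phi_Y^2\xi^4\int_0^T\lambda(t)^4dt$. This holds under both $P_\phi$ and $Q_\phi$, since $X$ has the same law under both.

In case (a), $\En_\infty$ is bounded by a constant once $W_X$ is given. By Novikov's criterion, applied conditionally, $L_T$ converges under $Q_\phi$ to a strictly positive limit with mean one. Thus $P_\phi$ and $Q_\phi$ are equivalent on the infinite horizon, and the $Q_\phi$-law of $Y$ is free of $\phi$. In case (b) we have $\Gamma=0$, and Proposition \ref{prop:rate} applies. In case (c) we have $\Gamma<\infty$, and Theorem \ref{thm:conv}(c) applies. \qed

\section{A model that attains the bound}
\label{sec:attain}

\subsection{A family of stable latent processes}

Let $F_0(x)$ be either $x^{-q}$, with $q>0$, or $\exp(x^{-4})$. Then $F(x)=F_0(x)-\log x$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. Put $\sigma=-1/F'$, extended to $\mathbb R$ as an odd function, and consider
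\begin{equation}
dX(t)=-\sigma(X(t))\{\phi\,dt+dW_X(t)\},\qquad X(0)=1 .
\label{eq:latent}
\end{equation}
Here $\beta=1$ and $K=1$. For $F_0(x)=x^{-q}$ this is the latent equation in \eqref{eq:hom}.

\begin{lemma}
\label{lem:latent}
For every $\phi>0$, equation \eqref{eq:latent} satisfies (H4)--(H8) and its solution is positive. The solutions for all $\phi$ can be built pathwise from one path of $W_X$. Almost surely, as $t\to\infty$,
\[
F(X(t))=\phi t+W_X(t)+O(\log t),
\]
uniformly for $\phi$ in compact subsets of $(0,\infty)$.
\end{lemma}

Thus $X(t)\sim(\phi t)^{-1/q}$ for the first choice of $F_0$, and $X(t)\sim(\log t)^{-1/4}$ for the second.

In all our examples, $\sigma_Y$ is a bounded positive function of $t$ alone, and $h$ is Lipschitz in $y$ with $|h-1|\le k(x)$. Then $|h^2-1|\le3x^2$, so (H1)--(H3) and (R1)--(R3) hold as well.

\subsection{Proof of Theorem \ref{thm:attain}}

The observational equation is a Schalkwijk--Kailath scheme, clipped so as to satisfy (H3). Take $F_0(x)=\exp(x^{-4})$. Let $a=\frac12\min(C,1)$, and let $D=1/(C-1)$ if $C>1$ and $D=1$ if $C<1$. Write $[z]_l$ for the projection of $z$ on $[-l,l]$. Put $Y(0)=0$ and
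\begin{gather*}
\sigma_Y=g(t)=\sqrt{CD}\,(1+t)^{-1/2-a},\\
h(y,x,t)=1+\left[\frac C{(1+t)g(t)}\Big\{\frac{F(|x|)}{1+t}-y+\int_0^tg\Big\}\right]_{k(x)},
\end{gather*}
with $h(y,0,t)=1$. The estimator is $\hat\phi_t=Y(t)-\int_0^tg$. With $m(t)=F(X(t))/(1+t)$, it satisfies
\[
d\hat\phi_t=\left[\frac{C\{m(t)-\hat\phi_t\}}{1+t}\right]_{g(t)k(X(t))}dt+g(t)\,dW_Y(t).
\]

\subsubsection*{The unclipped system}

Let $\tilde\phi_t$ solve the same equation without clipping, and let $\tilde s(t)$ be the corresponding signal. Use the time $v=\log(1+t)$ and set
\[
u(v)=e^{-v/2}W_X(t),\qquad\zeta(v)=e^{av}(\tilde\phi_t-\phi),\qquad\nu(v)=e^{av}\{m(t)-\phi\}.
\]
For independent Wiener processes $B_1$ and $B_2$,
\begin{gather*}
du=-\tfrac12u\,dv+dB_1,\qquad d\zeta=\{(a-C)\zeta+C\nu\}\,dv+\sqrt{CD}\,dB_2,\\
\tilde s(t)=\sqrt{C/D}\;e^{-v/2}(\nu-\zeta).
\end{gather*}
By Lemma \ref{lem:latent}, almost surely $\nu=u+o(1)$ if $C>1$, and $\nu=o(1)$ if $C<1$. Since $C>a$, dropping these $o(1)$ terms changes $\zeta$ by $o(1)$. What remains is a stable linear system with constant coefficients. It is ergodic, converges in law to a centred Gaussian distribution, and is almost surely $O(v)$.

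If $C>1$, its stationary moments satisfy
\[
Eu^2=1,\qquad-CE(u\zeta)+CEu^2=0,\qquad(1-2C)E\zeta^2+2CE(u\zeta)+CD=0 .
\]
Hence $E(u\zeta)=1$, $E\zeta^2=C/(C-1)$ and $E(u-\zeta)^2=D$. If $C<1$, then $E\zeta^2=D=1$. In both cases $\zeta$ has the limit law stated in the theorem. Moreover, almost surely,
\[
\int_0^T\tilde s^2dt=\frac CD\int_0^{\log(1+T)}(\nu-\zeta)^2dv\sim C\log T,\qquad\tilde s(t)=O(t^{-1/2}\log t).
\]

\subsubsection*{The effect of clipping}

Let $\Delta=\hat\phi-\tilde\phi$, $w=(1+t)g\tilde s$ and $l=(1+t)g\,k(X)$. Then
\[
d\Delta/dv=[w-C\Delta]_l-w .
\]
We argue pathwise, with constants depending on the path. We have $k(X(t))\sim v^{-1/2}$, and $(1+t)g(t)$ is bounded away from zero. So for all large $v$, $|w|\le l/2$ and $l/2\ge cv^{-1/2}$. For almost every such $v$,
\[
d|\Delta|/dv\le-\min\{C|\Delta|,\;cv^{-1/2}\}.
\]
In particular $\Delta$ is bounded, and therefore $d|\Delta|/dv\le-cv^{-1/2}|\Delta|$ with a smaller $c$. This gives $\Delta=O(e^{-c\sqrt v})$. The minimum above is then eventually $C|\Delta|$, so that $\Delta=O(e^{-Cv})$ and $e^{av}\Delta\to0$.

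It follows that the clipping is eventually inactive, and that from then on
\[
s(t)=\sqrt{C/D}\;e^{-v/2}(\nu-\zeta-e^{av}\Delta).
\]
The limit law and the energy asymptotics thus carry over from $\tilde\phi$ to $\hat\phi$. \qed

\section{Time-homogeneous models without feedback}
\label{sec:homogeneous}

We need two auxiliary estimates. In this section $u(v)=e^{-v/2}W_X(e^v)$, which is a stationary Ornstein--Uhlenbeck process with unit variance.

\begin{lemma}
\label{lem:osc}
There are identically distributed integrable variables $H_0,H_1,\ldots\ge1$, functions of $W_X$, with the following property. For every $c_0>0$ there is a constant $c$ such that
\[
\left|\int_m^n\exp\{i\omega e^{v/2}+i\tau u(v)\}\,dv\right|\le cH_m
\]
for all integers $m\ge0$ and all real $n\ge m$, $|\omega|\ge e^{-m/2}/c_0$ and $|\tau|\le c_0$.
\end{lemma}

By the Borel--Cantelli lemma, $H_m=o(m)$ almost surely.

\begin{lemma}
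\label{lem:sup}
Let $N$ be a centred, continuously differentiable Gaussian process on a compact interval $I$. Suppose that $\Var N\le\sigma_0^2$ and $|I|^2\Var N'\le\sigma_1^2$ on $I$. Then for $z>0$,
\[
E\sup_Ie^{zN}\le e^{z^2\sigma_0^2/2}\{1+z\sigma_1(1+z\sigma_0)\}.
\]
\end{lemma}

\subsection{The signal at the critical exponent}

Take $q=4$ and $r=2$. Put $\omega_\phi=\kappa\sqrt\phi$ and $\tau_\phi=\kappa/(2\sqrt\phi)$. By Lemma \ref{lem:latent}, $X(t)^{-4}=\phi t+W_X(t)+O(\log t)$. On taking square roots and using the law of the iterated logarithm, we find that the signal for parameter $\phi$ is
\begin{equation}
s_\phi(t)=\frac{\phi_Y}{\sqrt{\phi t}}\cos\{\omega_\phi\sqrt t+\tau_\phi u(\log t)\}+O\Big(\frac{\log t}t\Big).
\label{eq:signal}
\end{equation}
Here and until the end of Section \ref{sec:rootT}, the constants in $O(\cdot)$ may depend on the path of $W_X$, but are uniform in the parameters and time indices.

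The product of the remainder in \eqref{eq:signal} with $t^{-1/2}$ is integrable at infinity. We write products of cosines as sums, substitute $t=e^v$, and apply Lemma \ref{lem:osc}. This gives
\begin{gather}
\int_0^Ts_\phi^2\,dt=\frac{\phi_Y^2}{2\phi}\log T+O(1),\label{eq:energy}\\
\int_{e^m}^Ts_\phi s_{\phi'}\,dt\le cH_m+O(1)\qquad\text{if }T\ge e^m\text{ and }|\phi-\phi'|\ge e^{-(m+1)/2}.\label{eq:cross}
\end{gather}
In particular $C(\phi)=\phi_Y^2/(2\phi)$.

\subsection{Proof of Theorem \ref{thm:critical}(a)}

Given $W_X$, the likelihood resembles a subcritical Gaussian multiplicative chaos in $\phi$, and we show that it has no atom at the true value. This point of view is due to Kahane (1985) and Shamov (2016). A related detection threshold on trees appears in Arias-Castro et al.\ (2008). The argument below is self-contained.

It suffices to consider a set $A$ of positive measure with $\sup_AC(\phi)<C_1<1$. Let $\pi$ be the uniform law on $A$. We reveal $W_X$ to the statistician. Given $W_X$, the signals $s_\phi$ are deterministic. The likelihood, relative to Wiener measure for $W^0(t)=Y(t)-\phi_Yt$, is then
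\[
L_T(\phi)=\exp\Big(\int_0^Ts_\phi\,dW^0-\frac12\int_0^Ts_\phi^2\,dt\Big).
\]
The posterior is $L_T(\phi')\pi(d\phi')/\bar L_T$, where $\bar L_T=\int L_T\,d\pi$. Since $\bar L_T$ is the density of the data under $P_A$,
\begin{equation}
P_A(\bar L_T<\epsilon)\le\epsilon .
\label{eq:denominator}
\end{equation}

Let $\phi$ be the true value. By \eqref{eq:L}, \eqref{eq:energy} and the strong law for martingales,
\[
V=\sup_{t\ge1}t^{-C_1/2}L_t(\phi)<\infty\quad\text{almost surely}.
\]
Put $T_m=\min(e^m,T)$ and $A_m=\{\phi'\in A:e^{-(m+1)/2}<|\phi'-\phi|\le e^{-m/2}\}$. Then
\begin{equation}
\int_{|\phi'-\phi|\le e^{-m_0/2}}L_T(\phi')\,\pi(d\phi')\le V\sum_{m\ge m_0}e^{C_1m/2}\int_{A_m}\frac{L_T(\phi')}{L_{T_m}(\phi)}\,\pi(d\phi').
\label{eq:shells}
\end{equation}
For $\phi'\in A_m$, a Gaussian computation and \eqref{eq:cross} give
\[
E_\phi\Big\{\frac{L_T(\phi')}{L_{T_m}(\phi)}\,\Big|\,W_X\Big\}=\exp\Big(\int_{T_m}^Ts_\phi s_{\phi'}\,dt\Big)\le\exp\{cH_m+O(1)\}.
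\]
Given $\phi$ and $W_X$, the mean of the sum in \eqref{eq:shells} is therefore at most
\[
\sum_{m\ge m_0}\exp\{-(1-C_1)m/2+cH_m+O(1)\}.
\]
This bound is free of $T$ and tends to zero almost surely as $m_0\to\infty$. So the left side of \eqref{eq:shells} tends to zero in $P_A$-probability, uniformly in $T\ge1$.

Let $\phi'$ be drawn from the posterior. In view of \eqref{eq:denominator}, we have shown that $\sup_TP_A(|\phi'-\phi|\le2\epsilon)\to0$ as $\epsilon\to0$. Given the data, $\phi$ and $\phi'$ are independent with the same law. By Jensen's inequality, every estimator satisfies
\[
P_A(|\hat\phi_T-\phi|\le\epsilon)^2\le P_A(|\phi'-\phi|\le2\epsilon).
\]
This excludes consistency on $A$. \qed

\subsection{Proof of Theorem \ref{thm:critical}(b) and of singularity}
\label{sec:rootT}

Let $\Omega=\{\omega_\phi:\phi\in\Theta\}$ and $n=\lfloor\log T\rfloor$. Let $\hat\omega$ maximize
\[
\Psi_n(\omega)=\int_1^{e^n}t^{-1/2}\cos(\omega\sqrt t)\,dY(t)
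\]
over $\Omega$, and put $\hat\phi_T=(\hat\omega/\kappa)^2$. Fix $\phi$, and write $C=C(\phi)$ and $\tau=\tau_\phi$. The constant drift $\phi_Y$ contributes $O(1)$ to $\Psi_n$. By \eqref{eq:signal} and Lemma \ref{lem:osc},
\begin{equation}
\Psi_n(\omega)=\sqrt{C/2}\int_0^n\cos\{(\omega_\phi-\omega)e^{v/2}+\tau u(v)\}\,dv+N_n(\omega)+O(1),
\label{eq:Psi}
\end{equation}
where $N_n(\omega)=\int_1^{e^n}t^{-1/2}\cos(\omega\sqrt t)\,dW_Y(t)$.

By the ergodic theorem and Lemma \ref{lem:osc}, $\Psi_n(\omega)/n$ converges in probability to $\sqrt{C/2}\,e^{-\tau^2/2}$ if $\omega=\omega_\phi$, and to $0$ otherwise. This proves mutual singularity.

For $0\le j\le n$ put $m=n-j$ and
\[
I_j=\{\omega\in\Omega:|\omega-\omega_\phi|\le|\Omega|e^{-m/2}\},
\]
so that $I_n=\Omega$. Call an array $V_{n,j}$ \emph{negligible} if, for every $\epsilon>0$, the sequence $\max_{1\le j\le n}(V_{n,j}-\epsilon j)$ is bounded above in probability. Sums of negligible arrays are negligible.

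\subsubsection*{The signal}

Let $\omega\in I_j\setminus I_{j-1}$, and compare the integrals in \eqref{eq:Psi} at $\omega_\phi$ and at $\omega$. Over $[0,m]$ they differ by at most $2|\Omega|$. Over $[m,n]$ the integral at $\omega$ is at most $cH_{n-j}$, by Lemma \ref{lem:osc}. This array is negligible by a union bound, since $EH_0<\infty$. For the integral at $\omega_\phi$, the array
\[
je^{-\tau^2/2}-\int_{n-j}^n\cos\{\tau u(v)\}\,dv
\]
is negligible, by reversibility of $u$ and the ergodic theorem.

\subsubsection*{The noise}

Write $N_n=N_m+\bar N$. Since $\Var N_m'\le e^m$, the variable
\[
\sup_{I_j}|N_m-N_m(\omega_\phi)|\le\int_{I_j}|N_m'(\omega)|\,d\omega
\]
has $L^2$ norm at most $2|\Omega|$. It is negligible by Chebyshev's inequality and a union bound.

Next, $\Var\bar N(\omega)=\int_m^n\cos^2(\omega e^{v/2})\,dv\le j/2+c$, so $-\bar N(\omega_\phi)$ is negligible by the Gaussian tail bound. Also $|I_j|^2\Var\bar N'\le ce^j$. Lemma \ref{lem:sup} with $z=\sqrt2$ gives $E\sup_{I_j}e^{\sqrt2\bar N}\le c(1+j)e^j$. Consequently
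\[
P\Big(\sup_{I_j}\bar N>\frac j{\sqrt2}+\epsilon j+x\Big)\le c(1+j)e^{-\sqrt2(\epsilon j+x)},
\]
and $\sup_{I_j}\bar N-j/\sqrt2$ is negligible.

\subsubsection*{Conclusion}

These estimates give a negligible array $V_{n,j}$ such that, for all $\omega\in I_j\setminus I_{j-1}$,
\[
\Psi_n(\omega_\phi)-\Psi_n(\omega)\ge\frac{\sqrt C\,e^{-\tau^2/2}-1}{\sqrt2}\,j-V_{n,j}.
\]
The coefficient of $j$ is positive when $C>e^{\tau^2}=\exp\{\kappa^2/(4\phi)\}$. The least $j$ with $\hat\omega\in I_j$ is then tight. Hence $\hat\omega-\omega_\phi=O_P(e^{-n/2})=O_P(T^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{thm:efficient}}

Put $b=(1-4\gamma)/10$ and $p=1/2-b$. Then $0<b<1/10$, $2\gamma=1/2-5b$ and $r=pq$. Let $\psi(t)=X(t)^{-r}$, $\omega_0=\phi^p$ and $a_0=\phi_Y\phi^{-2\gamma}$. By Lemma \ref{lem:latent}, almost surely,
\begin{gather}
\psi(t)=\{\phi t+W_X(t)+O(\log t)\}^p=\omega_0t^p+p(\phi t)^{p-1}W_X(t)+O(t^{p-1}\log t),\label{eq:phase}\\
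t^{2\gamma}s(t)=a_0\cos\psi(t)+O(t^{-1/2}\log t).\notag
\end{gather}
Since $p<1/2$, we have $\psi(t)-\omega_0t^p\to0$. We first estimate $\omega_0$ well enough to determine the number of completed cycles, and then read off the phase at time $T$.

Let $\Omega=\{\phi^p:\phi\in\Theta\}$. Integration by parts shows that, for $\vartheta\in\{0,2\gamma\}$,
\begin{equation}
\int_It^\vartheta e^{i\omega t^p}dt=O(T^{\vartheta+1-p}),
\label{eq:parts}
\end{equation}
uniformly over intervals $I\subseteq[T/4,T]$ and over $|\omega|\ge\min\Omega$.

\subsubsection*{A preliminary estimator}

Let $\tilde\omega$ maximize
\[
\Psi(\omega)=\frac1T\int_{T/4}^{T/2}t^{2\gamma}\cos(\omega t^p)\,dY(t)
\]
over $\Omega$. By \eqref{eq:parts}, the constant drift contributes $O(T^{-4b})$. The noise has variance $O(T^{-10b})$, and its derivative in $\omega$ has variance $O(T)$. By Lemma \ref{lem:sup} with $z=T^{5b}$, the noise is uniformly $O_P(T^{-5b}\log T)$. Using \eqref{eq:parts} again for the sum frequency, we get, uniformly in $\omega$,
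\[
\Psi(\omega)=\frac{a_0}2\int_{1/4}^{1/2}\cos\{(\omega-\omega_0)T^px^p\}\,dx+o_P(1).
\]
The continuous function $y\mapsto\int_{1/4}^{1/2}\cos(yx^p)\,dx$ has its unique maximum at $0$ and vanishes at infinity. Therefore $(\tilde\omega-\omega_0)T^p\to0$ in probability.

\subsubsection*{The final phase}

Let $\ell=T^{1-2b}$, which is less than $T/2$ for large $T$. Put
\[
\Phi=\frac2\ell\int_{T-\ell}^Tt^{2\gamma}e^{-i\tilde\omega t^p}dY(t),\qquad\varrho(t)=\psi(t)-\tilde\omega t^p .
\]
Then $\varrho(T)\to0$ in probability. By \eqref{eq:phase},
\[
\sup_{T-\ell\le t\le T}|\varrho(t)-\varrho(T)|=O_P\big(\ell/T+T^{p-1}\sqrt\ell\big)=O_P(T^{-2b}).
\]
The constant drift contributes $O(T^{2\gamma+1-p}/\ell)=O(T^{-2b})$ to $\Phi$. Since $\tilde\omega$ is determined by time $T/2$, the noise contributes $O_P(T^{2\gamma}\ell^{-1/2})=O_P(T^{-4b})$. The signal contributes
\[
\frac{a_0}\ell\int_{T-\ell}^T\big\{e^{i\varrho(t)}+e^{-i\varrho(t)-2i\tilde\omega t^p}\big\}dt+O(T^{-1/2}\log T)=a_0e^{i\varrho(T)}+O_P(T^{-2b}),
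\]
where we replaced $\varrho(t)$ by $\varrho(T)$ and used \eqref{eq:parts} with $T^{1-p}/\ell=T^{3b-1/2}\le T^{-2b}$.

Hence $\tilde\omega T^p+\arg\Phi=\psi(T)+O_P(T^{-2b})$, where $\arg$ is the principal argument. Define $\hat\phi_T=T^{-1}|\tilde\omega T^p+\arg\Phi|^{1/p}$. Then
\[
\hat\phi_T=T^{-1}\psi(T)^{1/p}\{1+O_P(T^{-2b-p})\}=\phi+\frac{W_X(T)}T+O_P(T^{-1/2-b}),
\]
which proves the theorem. \qed

\section{Summary and discussion}
\label{sec:summary}

We have determined how well the latent drift can be estimated in the best models of the type considered by MB, when $\sigma_Y$ is free of the latent state. With energy $C\log T$, the best power rate is $T^{C/2}$ for $C<1$. For $C>1$ the rate $\sqrt T$ is attainable, and the best efficiency is $1-1/C$. Under (R3), decay at rate $t^{-1/4}$ is compatible with $\sqrt T$-consistency but not with full efficiency, and every slower power is compatible with both. The lower bounds hold at almost every parameter value. An exceptional set is unavoidable, as a constant estimator shows.

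The examples show what is possible within the class. They do not describe every model in it, since a model in which $h$ is free of $x$ carries no information about $\phi$.

Two questions remain open. The model attaining $1-1/C$ uses feedback and a latent process that decays logarithmically, and we do not know the best efficiency among time-homogeneous models without feedback. We have also not determined what happens in the model of Theorem \ref{thm:critical} when $1\le C(\phi)\le\exp\{\kappa^2/(4\phi)\}$.

\newpage
\setcounter{section}{0}
\renewcommand\thesection{S-\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proof of Lemma \ref{lem:latent}}

For $x>0$ we have $\sigma(x)=x/(1+w)$, where $w=-xF_0'(x)$. Thus $\sigma'=(1+w-xw')/(1+w)^2$. If $F_0=x^{-q}$, then $w=qx^{-q}$ and $-xw'=qw$. If $F_0=\exp(x^{-4})$, then $w=4x^{-4}\exp(x^{-4})$ and $-xw'=4(1+x^{-4})w$. In both cases
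\[
0\le\sigma'(x)\le\frac c{1+\max\{F(x),0\}} .
\]
So $\sigma$ is globally Lipschitz with $\sigma(0)=0$, and (H4)--(H7) hold.

By It\^o's formula, \eqref{eq:latent} is equivalent to the following equation for $\Xi=F(X)$:
\[
\Xi(t)=F(1)+\phi t+W_X(t)+\frac12\int_0^t\sigma'(F^{-1}(\Xi(u)))\,du .
\]
The integrand is a bounded smooth function of $\Xi$. The equation therefore has a unique global solution for every continuous path of $W_X$ and every $\phi$, and $X=F^{-1}(\Xi)$ is positive. Since $\sigma'\ge0$ and $F(1)>0$, we have $\Xi(t)\ge\phi t+W_X(t)$. The integrand is thus almost surely $O(1/u)$ as $u\to\infty$, uniformly for $\phi$ bounded away from zero. This proves the expansion.

For (H8), put $\lambda(t)=F^{-1}(\phi t/2)$ and
\[
V(x,t)=1+\exp\{\phi^2t/2-\phi F(|x|)\},\qquad V(0,t)=1 .
\]
This function is smooth, because the exponential term vanishes to all orders at $x=0$. In the coordinate $\Xi$, the space-time generator applied to $V$ gives
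\[
\big\{\tfrac12\phi^2-\phi(\phi+\tfrac12\sigma')+\tfrac12\phi^2\big\}(V-1)=-\tfrac12\phi\sigma'(V-1)\le0 .
\]
If $|x|\ge\lambda(t)$, then $\phi t/2-F(|x|)\ge\log(|x|/\lambda(t))$, since $F_0$ is decreasing. Hence $V\ge(|x|/\lambda(t))^\phi$ for such $x$. For the other $x$ this inequality follows from $V\ge1$. So (H8) holds with $p=\phi$. \qed

\section{Proof of Lemma \ref{lem:osc}}

Let $\tilde H_l$ be one plus the H\"older seminorm of order $1/3$ of $u$ on $[l,l+1]$. This is a stationary sequence with finite mean, and so is
\[
H_m=\sum_{j\ge0}e^{-j/6}\tilde H_{m+j}.
\]
Consider the part of the integral that lies in $[m+j,m+j+1]$. The substitution $y=e^{(v-m-j)/2}$ turns it into
\[
\int_1^{y_1}e^{i\bar\omega y}g(y)\,dy,\qquad y_1\le\sqrt e,\qquad|\bar\omega|=|\omega|e^{(m+j)/2}\ge e^{j/2}/c_0 .
\]
Here $|g|\le2$, and $g$ has H\"older seminorm of order $1/3$ at most $c\tilde H_{m+j}$. Extend $g$ by zero. A shift by $\pi/|\bar\omega|$ changes the sign of the exponential, so the modulus of the integral is at most
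\[
\frac12\int\big|g(y)-g(y+\pi/|\bar\omega|)\big|\,dy\le c\tilde H_{m+j}|\bar\omega|^{-1/3}+c|\bar\omega|^{-1}\le c\,e^{-j/6}\tilde H_{m+j}.
\]
Summing over $j$ proves the lemma. \qed

\section{Proof of Lemma \ref{lem:sup}}

For any fixed $\omega_1\in I$,
\[
\sup_Ie^{zN}\le e^{zN(\omega_1)}+z\int_I|N'(\omega)|e^{zN(\omega)}d\omega .
\]
At each $\omega$, exponential tilting of the Gaussian pair $(N,N')$ gives
\[
E\big(|N'|e^{zN}\big)=e^{z^2\Var N/2}\,E\big|N'+z\operatorname{Cov}(N,N')\big|\le e^{z^2\sigma_0^2/2}\,\frac{\sigma_1}{|I|}\,(1+z\sigma_0).
\]
Taking means in the first display completes the proof. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.

Barnes, L. P. and \"Ozg\"ur, A. (2021). Fisher information and mutual information constraints. arXiv:2102.05802.

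Ekren, I. and Nadtochiy, S. (2024). Consistency of MLE in partially observed diffusion models on a torus. arXiv:2412.03380.

Fellouris, G. (2012). Asymptotically optimal parameter estimation under communication constraints. \emph{Ann. Statist.} 40; arXiv:1102.0369.

Gaudlitz, S. and G\"okalp, H. M. (2026). Parameter estimation in a fully coupled partially observed Ornstein--Uhlenbeck process. arXiv:2606.30443.

H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

Huber, P. J. (1981). \emph{Robust Statistics}. Wiley.

Kadota, T. T. and Shepp, L. A. (1970). Conditions for absolute continuity between a certain pair of probability measures. \emph{Z. Wahrsch. Verw. Gebiete} 16, 250--260.

Kadota, T. T., Zakai, M. and Ziv, J. (1971). Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Trans. Inform. Theory} 17, 368--371.

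Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} 9, 105--150.

Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes II: Applications}, 2nd ed. Springer.

Maitra, T. and Bhattacharya, S. (2015). On classical and Bayesian asymptotics in state space stochastic differential equations. arXiv preprint.

Mayer-Wolf, E. and Zakai, M. (1984). On a formula relating the Shannon information to the Fisher information for the filtering problem. In \emph{Filtering and Control of Random Processes}, Lecture Notes in Control and Information Sciences 61. Springer.

Merhav, N. (2012). On optimum parameter modulation--estimation from a large deviations perspective. arXiv:1203.4358.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I: No bandwidth constraint. \emph{IEEE Trans. Inform. Theory} 12, 172--182.

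Shamov, A. (2016). On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} 270; arXiv:1407.4418.

Tatikonda, S., Sahai, A. and Mitter, S. (2004). Stochastic linear control over a communication channel. \emph{IEEE Trans. Automat. Control} 49, 1549--1561.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup
\end{document}
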